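# A short proof of the eigenspectrum bound for smooth population codes

Claude

*Autonomous unpublished manuscript*

## 1. Smoothness and the eigenspectrum

A population code assigns to each stimulus $s$ a vector $\boldsymbol\phi(s)$ of noise-free neuronal responses. Stringer, Pachitariu, Steinmetz, Carandini and Harris showed that if the stimuli form a $d$-dimensional manifold, and the derivative of the code has finite mean square, then the eigenvalues of the code are $o(n^{-1-2/d})$ (Ref. [1], theorem 5). Their argument passes through the spectral geometry of the manifold. Here we prove the same statement using only cosine series on a cube and a count of dimensions.

### 1.1 Where does the exponent come from?

**Example 1.** The idea can be seen informally when $s$ is uniform on $[0,\pi]$. Expand the code as
$$\boldsymbol\phi(s)=\mathbf a_0+\sqrt2\sum_{k\ge1}\mathbf a_k\cos ks,$$
where each coefficient $\mathbf a_k$ is a pattern of activity across the population. The mean squared derivative is $\sum_k k^2\|\mathbf a_k\|^2$, which we suppose finite.

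Now project the $n$ patterns $\mathbf a_0,\dots,\mathbf a_{n-1}$ out of the response. What remains has mean square at most $\sum_{k\ge n}\|\mathbf a_k\|^2=o(n^{-2})$. However, at least $n$ of the $2n$ leading principal dimensions are untouched, and each of these carries mean square at least $\lambda_{2n}$. Hence $n\lambda_{2n}=o(n^{-2})$, which is the theorem for $d=1$.

The projection in this example acts on responses and does not involve the stimulus. It therefore commutes with restriction to any part of stimulus space, and with any change of stimulus coordinates. On a general manifold we can thus take cosine coefficients in several overlapping charts, pool them in one list, and project out the start of the list. The local expansions never have to be joined together.

### 1.2 Codes and their eigenvalues

Let $s$ be drawn from a probability space $\mathcal S$, and let $\boldsymbol\phi$ be a measurable map from $\mathcal S$ to a real separable Hilbert space $\mathbb H$, with $\mathbb E_s\|\boldsymbol\phi(s)\|^2<\infty$. The *eigenspectrum* $\lambda_1\ge\lambda_2\ge\dots\ge0$ lists the positive eigenvalues of the kernel $K(s,s')=\langle\boldsymbol\phi(s),\boldsymbol\phi(s')\rangle$ with multiplicity, followed by zeros if there are only finitely many.

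The map $\mathscr T\mathbf u=\langle\boldsymbol\phi(\cdot),\mathbf u\rangle$ from $\mathbb H$ to $L^2(\mathcal S)$ is Hilbert–Schmidt, and the integral operator with kernel $K$ is $\mathscr T\mathscr T^*$. Its positive eigenvalues are therefore those of the *correlation operator* $\mathscr G=\mathscr T^*\mathscr T$, which satisfies
$$\langle\mathscr G\mathbf u,\mathbf u\rangle=\mathbb E_s\langle\boldsymbol\phi(s),\mathbf u\rangle^2 .$$
Since $\lambda_{2n+1}\le\lambda_{2n}$, it is enough to prove each decay estimate below for even indices.

### 1.3 Summary of results and earlier work

Lemma 1 is the dimension count of example 1. Theorem 1 records that it immediately gives the two other decay bounds of Ref. [1], for codes of finite variance and for codes of finite fractal dimension.

Theorem 2 is the main result, with the hypotheses and conclusion of theorem 5 of Ref. [1]. Its whole proof consists of lemma 1 and section 2.2. Corollary 2.1 and example 2 then identify exactly which eigenspectra can occur.

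The proof in Ref. [1] uses Green's theorem, the eigenbasis of the Laplace–Beltrami operator, Weyl's asymptotic law, and a rearrangement argument comparing that basis with the kernel's. The same rate is also known in the theory of integral operators. Birman and Solomyak [2] obtain estimates of this kind by piecewise polynomial approximation, and Griebel and Li [3] prove $O(n^{-1-2/d})$ on Euclidean domains. Volkov [4] proves the conclusions of both theorem 2 and corollary 2.1 on Lipschitz domains, using Weyl's law and an inverse Laplacian, and indicates the extension to manifolds.

The shortest earlier route we know is factorization, versions of which appear in Refs. [4, 5, 6]. One regards $\mathscr T$ as a Hilbert–Schmidt map into the Sobolev space $H^1(\mathcal S)$, followed by the embedding into $L^2(\mathcal S)$, and applies the inequality for singular values of a product. This requires knowing that the embedding has singular values $O(n^{-1/d})$, which up to a constant is the lower bound in Weyl's law. An elementary proof of that estimate already calls for charts and an analysis of the cube. The proof below ends one chain of inequalities after those two steps. It needs no embedding estimate, product inequality, partition of unity or extension operator.

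The individual ingredients are classical. The use of trigonometric series to bound singular values on an interval, as in example 1, goes back at least to Smithies [7]. Lemma 1 is a weak form of Schmidt's approximation theorem [8], proved by the dimension argument familiar from the Courant–Fischer principle. Bounding one eigenvalue by a mean squared residual, and counting frequencies on a cube, are both devices used by Weyl [9]. The simplification comes from pooling the local coefficients in response space, which makes the interval argument sufficient for every compact manifold.

## 2. Bounding eigenvalues by projection

### 2.1 Removing $n$ patterns leaves $n$ dimensions

**Lemma 1.** *Let $\mathbf a_1,\dots,\mathbf a_n\in\mathbb H$, and let $\mathscr P$ be the orthogonal projection onto the orthogonal complement of their span. Then*
$$n\lambda_{2n}\le\mathbb E_s\|\mathscr P\boldsymbol\phi(s)\|^2 .$$

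*Proof.* We may assume $\lambda_{2n}>0$. The leading $2n$ eigenvectors of $\mathscr G$ span a space in which every unit vector $\mathbf u$ has $\langle\mathscr G\mathbf u,\mathbf u\rangle\ge\lambda_{2n}$. Orthogonality to the $\mathbf a_j$ imposes $n$ linear conditions, so this space contains orthonormal vectors $\mathbf e_1,\dots,\mathbf e_n$ lying in the range of $\mathscr P$. By Bessel's inequality,
$$\mathbb E_s\|\mathscr P\boldsymbol\phi(s)\|^2\ge\sum_{i=1}^n\mathbb E_s\langle\boldsymbol\phi(s),\mathbf e_i\rangle^2\ge n\lambda_{2n}.\qquad\square$$

Two simple choices of the $\mathbf a_j$ recover corollary 3.1 and theorem 4 of Ref. [1]. The second is a shortened form of the covering argument given there; see Ref. [10] for related bounds. Neither is needed for the main theorem.

**Theorem 1.** *Every code of finite mean square has $\lambda_n=o(n^{-1})$. If the responses lie in a set of upper Minkowski dimension $d$, then $\lambda_n=O(n^{-1-2/d'})$ for every $d'>d$. The same bounds hold for the covariance eigenvalues.*

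*Proof.* For the first claim, take the $\mathbf a_j$ to be the first $n$ vectors of an orthonormal basis of $\mathbb H$. Then $n\lambda_{2n}\le\sum_{j>n}\mathbb E_s\langle\boldsymbol\phi(s),\mathbf a_j\rangle^2\to0$.

For the second, the definition of upper Minkowski dimension shows that for large $n$ the responses are covered by $n$ balls of radius $n^{-1/d'}$. Take the $\mathbf a_j$ to be their centers. Then $\|\mathscr P\boldsymbol\phi(s)\|\le n^{-1/d'}$, so $n\lambda_{2n}\le n^{-2/d'}$.

For the covariance, apply these arguments to $\boldsymbol\phi-\mathbb E_s\boldsymbol\phi$. $\square$

### 2.2 A finite derivative forces fast decay

Now let $\mathcal S$ be a closed (compact and boundaryless) Riemannian manifold of dimension $d\ge1$, and draw $s$ from its normalized volume measure.

We use two facts of analysis on the cube $Q=[0,\pi]^d$. The first is that the functions
$$c_k(x)=N_k\prod_{l=1}^d\cos(k_lx_l),\qquad k\in\{0,1,2,\dots\}^d,$$
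with normalizing constants $N_k$, form an orthonormal basis of $L^2(Q)$. The second is integration by parts in one variable. This is valid whether the square-integrable derivative is a weak derivative or a classical one existing everywhere, since in either case the function has a version that is absolutely continuous on almost every coordinate line. The theorem thus holds under both interpretations. Integration by parts, Parseval's identity and Bessel's inequality all extend to $\mathbb H$-valued functions, by applying them to each coordinate in an orthonormal basis of $\mathbb H$.

**Theorem 2.** *If $\mathbb E_s\|\boldsymbol\phi(s)\|^2<\infty$ and $\mathbb E_s\|\nabla_s\boldsymbol\phi(s)\|^2<\infty$, then $\lambda_n=o(n^{-1-2/d})$.*

*Proof.* By compactness, $\mathcal S$ is covered by finitely many sets $\chi_1(Q),\dots,\chi_J(Q)$, where each $\chi_r$ is a coordinate parametrization defined on a neighborhood of $Q$. Because $Q$ is compact, the metric and volume in these coordinates are within constant factors of the Euclidean ones. Thus each $\boldsymbol\phi_r=\boldsymbol\phi\circ\chi_r$ and its first partial derivatives are square-integrable on $Q$, and there is a constant $C$ such that
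$$\mathbb E_s[g(s)]\le C\sum_{r=1}^J\int_Q g(\chi_r(x))\,dx\qquad\text{for all measurable }g\ge0.\tag{1}$$

Let $\mathbf a_{r,k}=\int_Q\boldsymbol\phi_r\,c_k\,dx\in\mathbb H$ be the cosine coefficients of $\boldsymbol\phi_r$. Fix a coordinate $l$, and for $k_l\ge1$ let $\tilde c_k$ be $c_k$ with its $l^{\text{th}}$ cosine changed to a sine. The $\tilde c_k$ are orthonormal, vanish on the faces $x_l=0$ and $x_l=\pi$, and satisfy $\partial_l\tilde c_k=k_lc_k$. Integration by parts gives $\int_Q(\partial_l\boldsymbol\phi_r)\,\tilde c_k\,dx=-k_l\mathbf a_{r,k}$. Applying Bessel's inequality and summing over $l$ and $r$, we obtain
$$\sum_{r,k}|k|^2\|\mathbf a_{r,k}\|^2\le\sum_{r,l}\int_Q\|\partial_l\boldsymbol\phi_r\|^2\,dx<\infty .$$

Arrange the coefficients from all the charts in one list $\mathbf a_1,\mathbf a_2,\dots$, in order of non-decreasing $|k|$. A coefficient with $k\neq0$ has position $j\le J(1+|k|)^d\le J(2|k|)^d$. Therefore
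$$\sum_j j^{2/d}\|\mathbf a_j\|^2<\infty.\tag{2}$$

Let $\mathscr P$ project out $\mathbf a_1,\dots,\mathbf a_n$. The cosine coefficients of $\mathscr P\boldsymbol\phi_r$ are the vectors $\mathscr P\mathbf a_{r,k}$, so lemma 1, inequality (1) and Parseval's identity give
$$n\lambda_{2n}\le\mathbb E_s\|\mathscr P\boldsymbol\phi(s)\|^2\le C\sum_r\int_Q\|\mathscr P\boldsymbol\phi_r\|^2dx=C\sum_j\|\mathscr P\mathbf a_j\|^2\le C\sum_{j>n}\|\mathbf a_j\|^2.\tag{3}$$
The last sum is at most $n^{-2/d}\sum_{j>n}j^{2/d}\|\mathbf a_j\|^2$, which is $o(n^{-2/d})$ by (2). $\square$

### 2.3 Which eigenspectra are possible?

Inequality (3) contains slightly more than the theorem.

**Corollary 2.1.** *Under the hypotheses of theorem 2, $\sum_n n^{2/d}\lambda_n<\infty$.*

*Proof.* Comparison with an integral gives $\sum_{1\le n<j}n^{2/d-1}\le\frac d2\,j^{2/d}$. Multiplying (3) by $n^{2/d-1}$ and summing over $n$, we find
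$$\sum_n n^{2/d}\lambda_{2n}\le C\sum_j\|\mathbf a_j\|^2\sum_{1\le n<j}n^{2/d-1}\le\frac{Cd}{2}\sum_j j^{2/d}\|\mathbf a_j\|^2<\infty.\qquad\square$$

For instance, the sequence $n^{-1-2/d}/\log(n+1)$ satisfies the conclusion of theorem 2, but the corollary rules it out. Our last example shows that no further restriction exists, on any closed manifold.

**Example 2.** Let $\lambda_1\ge\lambda_2\ge\dots\ge0$ be any sequence with $\sum_n n^{2/d}\lambda_n<\infty$. Choose one parametrization $\chi$ as above, and let $\rho$ be the smooth positive density of the stimulus measure in these coordinates. List the normalized sine products $(2/\pi)^{d/2}\prod_l\sin(k_lx_l)$, with all $k_l\ge1$, as $t_1,t_2,\dots$ in order of non-decreasing $\max_lk_l$. The $n^{\text{th}}$ product then has $\max_lk_l\le\lceil n^{1/d}\rceil$.

Define $v_n=(t_n/\sqrt\rho)\circ\chi^{-1}$ on $\chi(Q)$, and $v_n=0$ elsewhere. These functions are orthonormal in $L^2(\mathcal S)$. Since $t_n$ vanishes on the boundary of $Q$, they are also Lipschitz, with $|\nabla v_n|\le C'n^{1/d}$ almost everywhere for a constant $C'$ independent of $n$. Take an orthonormal sequence $\mathbf u_n$ in an infinite-dimensional $\mathbb H$, and set
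$$\boldsymbol\phi(s)=\sum_n\sqrt{\lambda_n}\,v_n(s)\,\mathbf u_n .$$
Both this series and its termwise gradient converge in mean square, so $\boldsymbol\phi$ has a weak derivative, with
$$\mathbb E_s\|\nabla_s\boldsymbol\phi(s)\|^2=\sum_n\lambda_n\,\mathbb E_s|\nabla v_n(s)|^2\le C'^2\sum_n n^{2/d}\lambda_n<\infty .$$
Its kernel is $\sum_n\lambda_nv_n(s)v_n(s')$, which has the prescribed eigenvalues.

Thus a non-negative, non-increasing sequence is the eigenspectrum of a code on $\mathcal S$ with square-integrable responses and weak derivative if and only if $\sum_n n^{2/d}\lambda_n<\infty$.
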